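# The Sharp Constant in the Almost Assumption-Free Out-of-Sample Bound for Random Feature Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random feature mapping (RFM) makes kernel ridge regression (KRR) cheaper, but it changes the predictions. For $n$ samples and $s$ bounded features, Wang (2019) bounded the mean squared change at a test point by four times an explicit quantity of order $1/s$, provided that the regularization parameter satisfies $\lambda=\tilde\Omega(n^{-1/2})$. Under the same assumption on the features, we remove the restriction on $\lambda$ and replace the factor 4 by an explicit function of $\log(\min\{n,s\}/\delta)/(n\lambda)$, where $\delta$ is the failure probability. This function equals 1 down to a threshold on $\lambda$ of order $n^{-1}\log\min\{n,s\}$, and it grows below that threshold. A matching construction shows that it is asymptotically the best possible factor when $s\lambda\to0$ or $s\lambda\to\infty$. In the remaining window it is optimal within a factor $e$. The main tool is a refinement of the matrix Chernoff inequality.

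## 1 Introduction

A regression method turns training pairs $(x_1,y_1),\dots,(x_n,y_n)$ into a rule for predicting the target of a new input. KRR is a flexible method of this kind, but it requires solving an $n\times n$ linear system. Random feature mapping (Rahimi and Recht, 2007) replaces it by a linear ridge regression on $s$ random features, which we call RFM-KRR.

How far are the two predictions from each other on unseen data? Wang (2019) gave an answer that assumes nothing about the data distribution or the targets. We ask for the best answer at that level of generality: which values of $\lambda$ can be allowed, and with what constant?

Section 2 fixes the notation, and Section 3 states the theorems. Section 4 proves the upper bounds, and Section 5 proves the lower bound.

### 1.1 RFM and kernel methods

Suppose that $\kappa(x,x')=\mathbb E_v[\psi(x;v)\psi(x';v)]$ with $\psi^2\le b$. RFM replaces this expectation by an average over independent draws $\mathcal V_s=\{v_1,\dots,v_s\}$. Let $f_\lambda$ and $\tilde f_\lambda$ be the KRR and RFM-KRR predictors, and let $K$ be the kernel matrix. We compare the out-of-sample gap $G$ with a quantity $R$ that does not depend on the sampled features:
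$$
G=\mathbb E_{x',\mathcal V_s}\big[(\tilde f_\lambda(x')-f_\lambda(x'))^2\big],\qquad
R=\frac bs\,\big\|K^{1/2}(K+n\lambda I)^{-1}y\big\|_2^2 .
$$

### 1.2 Related work

Cortes et al. (2010) and Sutherland and Schneider (2015) bounded the change in prediction through the error in the kernel. The closest work is Theorem 1 of Wang (2019). It states that, with probability at least $1-\delta$ over the training inputs,
$$
G\le 4R\qquad\text{if}\qquad \lambda\ge 2b\sqrt{\log(s/\delta)/n}. \tag{1}
$$
That paper also gives a lower bound of order $1/s$, without a sharp constant.

A second line of work bounds the excess risk of RFM-KRR under conditions on the target and the noise (Rudi and Rosasco, 2017; Li et al., 2021; Lanthaler and Nelsen, 2023; C. Wang, 2026). For example, Lanthaler and Nelsen obtain rates without logarithmic factors when $s\gtrsim1/\lambda$ and $n\gtrsim1/\lambda^2$. These results compare $\tilde f_\lambda$ with the regression function, and their bounds do not vanish as $s\to\infty$ with $n$ fixed. Precise formulas are known for Gaussian features (Jacot et al., 2020), under concentration of the eigenfunctions (Defilippis et al., 2024), and as $s\to\infty$ with the design fixed (Kim, 2026).

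It is well known that regularized empirical and population covariances are comparable once $\lambda\gtrsim b\log(n)/n$ (Hsu et al., 2014; Rudi and Rosasco, 2017). Mourtada and Rosasco (2022) remove the logarithm for the expected risk of well-specified ridge regression. A constant-factor version of (1) at the scale $\log(n)/n$ is therefore to be expected. To our knowledge, the leading constant, the exact threshold and the behavior below it were not known.

### 1.3 Main results and contributions

Throughout, put
$$
L=\log\frac{\min\{n,s\}}{\delta},\qquad \beta=\frac{bL}{n\lambda},\qquad
q(\beta)=\max\Big\{2,\frac{\beta}{1-e^{-\beta}}\Big\},\qquad
\Gamma(\beta)=\frac{q(\beta)^2}{4(q(\beta)-1)} .
$$
Let $\beta_*\approx1.5936$ be the positive solution of $\beta=2(1-e^{-\beta})$. Then $\Gamma(\beta)=1$ exactly when $\beta\le\beta_*$. Also $\Gamma(\beta)\ge\max\{1,\beta/4\}$, and $\Gamma(\beta)\sim\beta/4$ as $\beta\to\infty$.

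**Upper bounds.** Simultaneously for all $\lambda>0$ and all $y$, we prove
$$
G\le\Big(1+\frac{11\,b\log(5n/\delta)}{n\lambda}\Big)R
\qquad\text{and}\qquad
G\le(1+o(1))\,\Gamma(\beta)\,R .
$$
The first bound holds for all $n,s,\delta$. The second holds as $L\to\infty$ and $L/n\to0$.

**Lower bound.** As $n,s\to\infty$, the factor $\Gamma(\beta)$ is attained if $s\lambda/b$ tends to $0$ or to $\infty$. In the usual regime for RFM, $sL=o(n)$, it is attained for every $\lambda$.

**Contributions.** The usual matrix Chernoff inequality does not distinguish between a function spread over the input space and one concentrated on rare inputs. Lemma 4 shows that the loss in that inequality can be confined to a set of inputs of small probability. This distinction produces the factor $\Gamma$.

## 2 Notation and Preliminaries

The training inputs $\mathcal X_n=(x_1,\dots,x_n)$ and the test input $x'$ are i.i.d. from an arbitrary distribution $\rho$. They are independent of $\mathcal V_s$. We write $P$ and $P_n$ for population and sample averages. The corresponding $L^2$ norms are $\|\cdot\|_\rho$ and $\|\cdot\|_n$, and $\|\cdot\|_4$ is the $L^4(\rho)$ norm. A norm without a subscript is Euclidean for vectors, spectral for matrices, and $L^2$ for functions of $v$.

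### 2.1 Random feature mapping (RFM)

Write $\psi_j=\psi(\cdot\,;v_j)$ and $\phi=s^{-1/2}(\psi_1,\dots,\psi_s)^T$. The approximate kernel is $\phi(x)^T\phi(x')$, and its matrix on the training inputs is $\tilde K$.

### 2.2 Kernel ridge regression (KRR)

Let $k_x$ and $\tilde k_x$ be the vectors of exact and approximate kernel values between $x$ and the training inputs. Then
$$
f_\lambda(x)=k_x^T(K+n\lambda I)^{-1}y,\qquad \tilde f_\lambda(x)=\tilde k_x^T(\tilde K+n\lambda I)^{-1}y .
$$

### 2.3 Standard inequalities

Let $\sigma_i$ be independent random signs. For fixed symmetric matrices $M_0,M_1,\dots$ and fixed $d_1\times d_2$ matrices $B_i$, Tropp (2015, Chapters 3 and 4) gives
$$
\mathbb E\operatorname{tr}\exp\Big(M_0+\sum_{i\ge1}\sigma_iM_i\Big)\le\operatorname{tr}\exp\Big(M_0+\tfrac12\sum_{i\ge1}M_i^2\Big), \tag{2}
$$
$$
\mathbb P\Big\{\Big\|\sum_i\sigma_iB_i\Big\|^2> 2t\sum_i\|B_i\|^2\Big\}\le(d_1+d_2)e^{-t}. \tag{3}
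$$
We also use the Azuma–Hoeffding inequality, the convexity of $\operatorname{tr}\exp$, and the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$. Finally, multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so
$$
\mathbb P\{N_k>a\text{ for all }k\le d\}\le\prod_{k\le d}\mathbb P\{N_k>a\}. \tag{4}
$$

## 3 Main Results

### 3.1 Upper bounds

We keep the assumption of Wang (2019).

**Assumption 1.** The kernel is $\kappa(x,x')=\mathbb E_v[\psi(x;v)\psi(x';v)]$, and $\psi^2\le b$.

**Theorem 1.** *Let Assumption 1 hold, and let $n,s\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal X_n$, for all $\lambda>0$ and all $y\in\mathbb R^n$,*
$$
G\le\Big(1+\frac{11\,b\log(5n/\delta)}{n\lambda}\Big)R .
$$

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $c>0$, depending only on $\varepsilon$, with the following property. Let Assumption 1 hold and let $1/c\le L\le cn$. With probability at least $1-\delta$ over $\mathcal X_n$, for all $\lambda>0$ and all $y\in\mathbb R^n$,*
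$$
G\le(1+\varepsilon)\,\Gamma\Big(\frac{bL}{n\lambda}\Big)R .
$$

**Remark 1.** Theorem 1 gives $G\le4R$ as soon as $\lambda\ge4b\log(5n/\delta)/n$. In the range of (1), with $\delta$ fixed, its factor is $1+O(n^{-1/2}\log n)$. For $n=10^4$, $s=100$ and $\delta=0.01$, the factor is below $1.3$ throughout that range. In both theorems $\lambda$ may be chosen from the training data.

### 3.2 Lower bound

Fix $b$. Let $C^\star=C^\star(n,s,\lambda,\delta)$ be the infimum of the constants $C$ with the following property: for every $\rho$ and every feature map satisfying Assumption 1, with probability at least $1-\delta$, the inequality $G\le CR$ holds for all $y$.

**Theorem 3.** *Consider any sequence of parameters with $n,s\to\infty$, $\delta\le1/2$ and $L/n\to0$. Then:*

*(a) $\liminf C^\star\ge1$.*

*(b) If $s\lambda/b\to0$ or $s\lambda/b\to\infty$, then $C^\star/\Gamma(\beta)\to1$.*

*(c) In every case, $1/e\le\liminf C^\star/\Gamma(\beta)\le\limsup C^\star/\Gamma(\beta)\le1$.*

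**Remark 2.** Suppose also that $sL=o(n)$. Then either $\Gamma(\beta)=1$ or $s\lambda/b\le sL/n\to0$. Hence $C^\star\sim\Gamma(\beta)$ for every choice of $\lambda$. In particular, the smallest $\lambda$ that gives the factor $1+o(1)$ is asymptotic to $bL/(\beta_*n)\approx0.6275\,bL/n$. The factor 4 in (1) survives down to about $0.067\,bL/n$, and no further.

**Remark 3.** The targets in our construction depend on the training inputs. Theorem 3 therefore concerns bounds that hold for arbitrary $y$. It does not exclude better bounds under a statistical model for the targets.

## 4 Analysis of Upper Bounds

Replacing $(\psi,\lambda)$ by $(\psi/\sqrt b,\lambda/b)$ leaves $G$, $R$ and $\beta$ unchanged. From now on $b=1$.

To prove Theorem 2, it suffices to prove its conclusion eventually along an arbitrary sequence of instances with $L\to\infty$ and $L/n\to0$. Asymptotic notation in this section refers to such a sequence and is uniform in $\lambda$ and $y$.

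### 4.1 Separating the sources of randomness

For any map $\phi$ into $\mathbb R^s$ with $\|\phi(x)\|\le1$, put
$$
h_u=u^T\phi,\qquad \Sigma=P[\phi\phi^T],\qquad \hat\Sigma=P_n[\phi\phi^T],\qquad \tau=\lambda_{\max}(\Sigma-2\hat\Sigma)_+ .
$$
For a bounded function $r$, let $Sr=h_u$, where $u$ minimizes $\|r-h_u\|_n^2+\lambda\|u\|^2$. With $h=Sr$, the normal equations and Cauchy–Schwarz give
$$
\|h\|_n^2+\lambda\|u\|^2=P_n[rh]\le\|r\|_n^2,\qquad \lambda\|u\|^2\le\tfrac14\|r\|_n^2 . \tag{5}
$$

Let $W_n$ be the span of the functions $\psi(x_i;\cdot)$, $i\le n$. For a bounded function $g$ of $v$, define the Monte Carlo error
$$
r_g(x)=\frac1s\sum_{j=1}^sg(v_j)\psi_j(x)-\mathbb E_v[g(v)\psi(x;v)] .
$$

**Lemma 1.** *Let $\alpha=(K+n\lambda I)^{-1}y$ and $g=\sum_i\alpha_i\psi(x_i;\cdot)\in W_n$. Then*
$$
\tilde f_\lambda-f_\lambda=r_g-Sr_g,\qquad R=\|g\|^2/s,\qquad \mathbb E_{\mathcal V_s}r_g(x)^2\le\|g\|^2/s\ \text{ for all }x .
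$$

*Proof.* We have $r_g(x)=(\tilde k_x-k_x)^T\alpha$. Hence $y=(\tilde K+n\lambda I)\alpha-(r_g(x_i))_{i\le n}$, and so $\tilde f_\lambda(x)=\tilde k_x^T\alpha-Sr_g(x)$. This is the first identity. The second follows from $\|g\|^2=\alpha^TK\alpha$. The last inequality bounds the variance of an average, and it holds for every $g$. ∎

We may thus assume $\|g\|=1$. Two dependencies need attention: $g$ depends on the training sample, and $S$ and $r_g$ depend on the same features. In particular, an event that is likely for each fixed $\mathcal V_s$ cannot simply be assumed inside the expectation over $\mathcal V_s$.

We use a ghost sample $\mathcal X_n'$, and we mark its averages by primes. Let $W\supseteq W_n$ be the span generated by both samples, so that $\dim W\le2n$. Exchanging $x_i$ and $x_i'$ according to signs $\sigma_i$ preserves both $W$ and the law of the double sample. Our use of this symmetry follows the exchangeable priors of Catoni (2007) and the offset symmetrization of Liang et al. (2015).

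### 4.2 Analyzing random training samples

In this subsection $\phi$ is fixed and $\|\phi(x)\|\le1$. The first lemma is a standard kind of estimate.

**Lemma 2.** *Let $\tau'=\lambda_{\max}(\hat\Sigma'-2\hat\Sigma)_+$. For every double sample, averaging over the exchanges gives $\mathbb E_\sigma e^{2n\tau'/9}\le\min\{n,s\}+2$. Moreover $\tau\le\mathbb E_{\mathcal X_n'}\tau'$, and hence $\mathbb Ee^{2n\tau/9}\le\min\{n,s\}+2$.*

*Proof.* Let $A_i$ and $B_i$ be the values of $\phi\phi^T$ at $x_i$ and $x_i'$. After the exchanges,
$$
Y:=\tfrac{2n}9(\hat\Sigma'-2\hat\Sigma)=\sum_i\big[\tfrac13\sigma_i(B_i-A_i)-\tfrac19(A_i+B_i)\big].
$$
Since $(B_i-A_i)^2\preceq2(A_i+B_i)$, inequality (2) gives $\mathbb E_\sigma\operatorname{tr}e^Y\le s$. The matrix $Y$ has at most $n$ negative eigenvalues, so
$$
e^{\lambda_{\max}(Y)}\le\operatorname{tr}e^Y-(s-n-1)_+ . \tag{6}
$$
Taking the positive part of $\lambda_{\max}(Y)$ adds at most 1 to the left side. The remaining claims follow from Jensen's inequality. ∎

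For $T>0$, define $H(y)=\int_0^y\min\{1,t_+/T\}\,dt\ge0$. The next lemma improves the usual Golden–Thompson step when $z$ has little overlap with the top eigenvectors of $Y$.

**Lemma 3.** *Let $\beta\ge\beta_*$ and $q=q(\beta)$. Let $Y$ be symmetric, let $\|z\|\le1$, and put*
$$
\omega(Y,z)=\max\big\{1/q,\ 1-\beta\,(z^TH'(Y)z+1/T)\big\}.
$$
*Then*
$$
\operatorname{tr}e^{Y-\beta zz^T}\le\operatorname{tr}e^Y-\beta\,\omega(Y,z)\,z^Te^Yz+\beta^2e^{2T}\|z\|^2 .
$$

*Proof.* The bound with weight $1/q$ follows from Golden–Thompson and $e^{-\beta zz^T}\preceq I-(1-e^{-\beta})zz^T$.

For the other weight, put $F(t)=\operatorname{tr}e^{Y-tzz^T}$ and $\varphi_t(a)=z^Te^{a(Y-tzz^T)}z\ge0$. Differentiating the matrix exponential gives
$$
F'(t)=-\varphi_t(1),\qquad \partial_t\varphi_t(a)=-\int_0^a\varphi_t(a')\varphi_t(a-a')\,da'\le0 .
$$
Thus $F''(t)=\int_0^1\varphi_t(a)\varphi_t(1-a)\,da$ is nonincreasing in $t$. In an eigenbasis of $Y$, with eigenvalues $y_j$,
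$$
F''(0)=\sum_{j,k}z_j^2z_k^2\int_0^1e^{ay_j+(1-a)y_k}\,da .
$$
Take $y_j\ge y_k$. The integral is at most

- $e^{2T}$, if $y_j\le2T$;
- $e^{y_j}H'(y_k)$, if $y_k\ge T$;
- $e^{y_j}/T$, in the remaining case, where $y_j-y_k>T$.

Therefore
$$
\tfrac12F''(0)\le z^Te^Yz\,(z^TH'(Y)z+1/T)+e^{2T}\|z\|^2 .
$$
Taylor's formula completes the proof. ∎

The next proof follows the iteration of Ahlswede and Winter (2002), with a weight on the inputs that is updated at each step.

**Lemma 4.** *Fix $\beta\ge\beta_*$ and $\eta\in(0,1)$, and put $q=q(\beta)$. With probability $1-o(\delta)$, uniformly in $\phi$, there is a set $A$ with $\rho(A)\le\eta$ such that for all $u$,*
$$
\frac1q\|h_u1_A\|_\rho^2+\|h_u1_{A^c}\|_\rho^2\le(1+\eta)\Big(\|h_u\|_n^2+\frac{L}{\beta n}\|u\|^2\Big).
$$

*Proof.* We will choose $\xi\in(0,1/2)$ small and then $T$ large, both depending only on $\beta$ and $\eta$. Put
$$
z(x)=(I+\xi n\Sigma/L)^{-1/2}\phi(x),\qquad z_i=z(x_i),\qquad C=P[zz^T].
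$$
Then $\|z(x)\|\le1$, $\|C\|\le L/(\xi n)=o(1)$, and $n\operatorname{tr}C\le\min\{n,sL/\xi\}$.

Starting from $Y_0=0$, define
$$
\omega_i(x)=\omega(Y_{i-1},z(x)),\qquad C_i=P[\omega_izz^T],\qquad
Y_i=Y_{i-1}+\beta(1-\xi)\big[(1-\xi)C_i-z_iz_i^T\big].
$$
Put $\bar\omega=\frac1n\sum_i\omega_i$. Note that $1/q\le\bar\omega\le1$ and $0\preceq C_i\preceq C$.

**The top eigenvalue.** Let $M_i=\xi^{-1}\beta(1-\xi)^2C_i$. By convexity,
$$
\operatorname{tr}e^{Y_i}\le(1-\xi)\operatorname{tr}e^{Y_{i-1}-\beta z_iz_i^T}+\xi\operatorname{tr}e^{Y_{i-1}+M_i}.
$$
Since $\|M_i\|=o(1)$, eventually $e^{M_i}\preceq I+M_i/(1-\xi)$. Apply Lemma 3 to the first term and Golden–Thompson to the second, and average over $x_i$. The two terms $\mp\beta(1-\xi)\operatorname{tr}(e^{Y_{i-1}}C_i)$ cancel. Summing over $i$ gives
$$
\mathbb E\operatorname{tr}e^{Y_n}\le s+\beta^2e^{2T}\,n\operatorname{tr}C .
$$
The matrix $Y_n$ has at most $n$ negative eigenvalues, so (6) gives $\mathbb Ee^{\lambda_{\max}(Y_n)}=O(L\min\{n,s\})$. Hence $Y_n\preceq(1+\xi)L\,I$, except with probability $O(Le^{-\xi L})\,\delta=o(\delta)$.

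Evaluating this inequality at the vector $(I+\xi n\Sigma/L)^{1/2}u$ gives
$$
(1-\xi)P[\bar\omega h_u^2]\le\|h_u\|_n^2+\frac{1+\xi}{1-\xi}\Big(\frac L{\beta n}\|u\|^2+\frac\xi\beta\|h_u\|_\rho^2\Big). \tag{7}
$$

**The average weight.** The function $H'$ is $1/T$-Lipschitz. Expanding in the two eigenbases shows that $\|H'(Y)-H'(Y')\|_F\le\|Y-Y'\|_F/T$ for symmetric $Y,Y'$. Consequently
$$
\operatorname{tr}H(Y+E)\le\operatorname{tr}H(Y)+\operatorname{tr}(H'(Y)E)+\|E\|_F^2/(2T).
$$
Let $\hat a_i=z_i^TH'(Y_{i-1})z_i\in[0,1]$. Its conditional mean is $a_i=\operatorname{tr}(H'(Y_{i-1})C)$. Since $\|Y_i-Y_{i-1}\|_F\le2\beta$,
$$
0\le\operatorname{tr}H(Y_n)\le\beta(1-\xi)\sum_i\big[(1-\xi)a_i-\hat a_i\big]+2\beta^2n/T .
$$
By Azuma–Hoeffding, $\sum_i(a_i-\hat a_i)\le\sqrt{nL}$, except with probability $e^{-2L}=o(\delta)$. On this event $\frac1n\sum_ia_i\le4\beta/(\xi T)+o(1)$. For large $T$, eventually
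$$
P[1-\bar\omega]\le\beta\Big(\frac1n\sum_ia_i+\frac1T\Big)\le\xi\eta .
$$
Thus $A=\{\bar\omega<1-\xi\}$ has $\rho(A)\le\eta$.

Finally, $\bar\omega\ge(1-\xi)(q^{-1}1_A+1_{A^c})$. The last term of (7) can be absorbed on the left, because $\|h_u\|_\rho^2\le qP[\bar\omega h_u^2]$. For small $\xi$, the lemma follows. ∎

To apply Lemma 4 to ridge regression, define the seminorm
$$
D_\phi(r)=\sup_{u\ne0}\frac{|(P_n-P)[rh_u]|}{\big(\|h_u\|_\rho^2+\|h_u\|_n^2+\frac Ln\|u\|^2\big)^{1/2}}
=\Big\|\big(\Sigma+\hat\Sigma+\tfrac LnI\big)^{-1/2}(P_n-P)[r\phi]\Big\| .
$$
It is induced by a positive semidefinite bilinear form. It does not decrease when coordinates are appended to $\phi$.

**Lemma 5.** *For each $\eta\in(0,1)$ there are constants $B_0,B$ such that the following holds with probability $1-o(\delta)$, uniformly in $\phi$. For all $\lambda>0$ and all bounded $r$, with $\beta=L/(n\lambda)$,*
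$$
\|r-Sr\|_\rho^2\le\Gamma(\beta)\Big[\|r\|_*^2+\eta\big(\|r\|_n^2+\|r\|_4^2\big)+B\,D_\phi(r)^2\Big]. \tag{8}
$$
*Here $\|\cdot\|_*=\|\cdot\|_\rho$ if $\beta\le B_0$, and $\|\cdot\|_*=\|\cdot\|_n$ otherwise.*

*Proof.* Write $h=h_u=Sr$.

**Large $\beta$.** For small $\xi$, apply Lemma 4 with parameters $\beta_0=\log(1/\xi)$ and $\xi$. Together with (5), it gives
$$
\|h\|_\rho^2\le\frac{1+\xi}{1-\xi}\Big(\beta_0+\frac\beta4\Big)\|r\|_n^2 .
$$
Also $\|r-h\|_\rho^2\le(1+\xi)\|h\|_\rho^2+(1+1/\xi)\|r\|_4^2$ and $\Gamma(\beta)\ge\beta/4$. Taking $\xi$ small and then $B_0$ large proves (8) for $\beta>B_0$.

**Bounded $\beta$.** Choose a new small $\xi$. Apply Lemma 4, with tolerance $\xi$, at the finitely many points $\beta_*(1+\xi)^k$, $k\ge0$, needed to pass $B_0$. Given $\beta\le B_0$, let $\beta'$ be the least such point with $\beta'\ge\beta$, and put $q=q(\beta)$. Then $q(\beta')\le(1+\xi)q$ and $L/(\beta'n)\le\lambda$. By (5), there is a set $A$ with $\rho(A)\le\xi$ and
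$$
q^{-1}\|h1_A\|_\rho^2+\|h1_{A^c}\|_\rho^2\le(1+\xi)^2P_n[rh]\le P_n[rh]+3\xi\|r\|_n^2 .
$$
In particular, $\|h\|_\rho^2+\|h\|_n^2+\frac Ln\|u\|^2\le B_1^2\|r\|_n^2$, where $B_1$ depends only on $B_0$. Expanding the square gives
$$
\|r-h\|_\rho^2\le\|r\|_\rho^2+(q-2)P[rh]-(q-1)\|h1_{A^c}\|_\rho^2+q(P_n-P)[rh]+3\xi q\|r\|_n^2 .
$$
On $A^c$, use the pointwise inequality
$$
(q-2)rh-(q-1)h^2\le\frac{(q-2)^2}{4(q-1)}r^2=(\Gamma(\beta)-1)\,r^2 .
$$
On $A$, Hölder's inequality gives $|P[rh1_A]|\le\xi^{1/4}B_1\|r\|_4\|r\|_n$. Finally,
$$
q\,|(P_n-P)[rh]|\le qB_1D_\phi(r)\|r\|_n\le\tfrac\eta2\|r\|_n^2+BD_\phi(r)^2
$$
for a suitable $B$. Taking $\xi$ small proves (8). ∎

When (8) fails we use a cruder bound. By (5) and the definition of $\tau$, we have $\|Sr\|_\rho^2\le(2+\tau/(4\lambda))\|r\|_n^2$. Hence, for every sample,
$$
\|r-Sr\|_\rho^2\le\Gamma(\beta)\,Z\,\big(\|r\|_\rho^2+\|r\|_n^2\big),\qquad Z=4+2n\tau/L . \tag{9}
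$$

### 4.3 Analyzing random feature mapping

Now $\phi$ is the random feature map.

**Lemma 6.** *With probability at least $1-\delta/3$ over $\mathcal X_n$, every unit vector $g\in W_n$ satisfies*
$$
\max\Big\{\frac s4\,\mathbb E_{\mathcal V_s}D_\phi(r_g)^2,\ \ \mathbb E_{\mathcal V_s}\big[g(v_1)^2D_\phi(\psi_1)^2\big]\Big\}\le\frac{16}L+\frac8n\log\frac{6n}\delta=o(1).
$$

*Proof.* **Reduction to one feature.** Draw a second set of features $v_1',\dots,v_s'$, with Monte Carlo error $r_g'$. Let $\bar\phi$ be the concatenation of the two feature maps, so that $\|\bar\phi\|^2\le2$. Write $\mathbb E_V$ for the expectation over both sets.

The seminorm $D_{\bar\phi}\ge D_\phi$ is unchanged when $v_j$ and $v_j'$ are exchanged, whereas the $j$-th summand of $r_g-r_g'$ changes sign. Cross terms therefore have mean zero. By Jensen's inequality,
$$
\mathbb E_VD_\phi(r_g)^2\le\mathbb E_VD_{\bar\phi}(r_g-r_g')^2\le\frac4s\,\mathbb E_V\big[g(v_1)^2D_{\bar\phi}(\psi_1)^2\big].
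$$
It suffices to bound the last expectation, which we call $E_g$.

**Symmetrization of the sample.** With $h_u=u^T\bar\phi$,
$$
D_{\bar\phi}(\psi_1)^2=\sup_u\Big\{2(P_n-P)[\psi_1h_u]-(P_n+P)[h_u^2]-\tfrac Ln\|u\|^2\Big\}\le\mathbb E_{\mathcal X_n'}\Theta ,
$$
where $\Theta$ is the same supremum with $P_n'$ in place of $P$. Under the exchanges, $\Theta=\|\sum_i\sigma_ia_i\|^2$, where
$$
a_i=\frac1n\Big((P_n+P_n')[\bar\phi\bar\phi^T]+\frac LnI\Big)^{-1/2}\big[(\psi_1\bar\phi)(x_i)-(\psi_1\bar\phi)(x_i')\big].
$$
The matrix $M=\sum_ia_ia_i^T$ satisfies $M\preceq\frac2nI$ and $\operatorname{tr}M\le8/L$. For a standard Gaussian vector $\gamma$,
$$
\mathbb E_\sigma e^{n\Theta/8}=\mathbb E_\gamma\mathbb E_\sigma e^{\frac{\sqrt n}2\sum_i\sigma_ia_i^T\gamma}\le\mathbb E_\gamma e^{n\gamma^TM\gamma/8}=\det\big(I-\tfrac n4M\big)^{-1/2}\le e^{2n/L}.
$$

**Uniformity in $g$.** Let $\ell=\sum_kg_k^2$ for an orthonormal basis $(g_k)$ of $W$. Then $g^2\le\ell$ almost everywhere, $\mathbb E_v\ell\le2n$, and $\ell$ is unchanged by the exchanges. Jensen's inequality for the probability density $g(v_1)^2$ gives
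$$
\sup_ge^{nE_g/8}\le\mathbb E_{\mathcal X_n'}\mathbb E_V\big[\ell(v_1)e^{n\Theta/8}\big].
$$
The right side has mean at most $2ne^{2n/L}$. Markov's inequality completes the proof. ∎

Let $\phi^-$ be $\phi$ with its first coordinate set to zero, and define $S^-$ and $Z^-$ from $\phi^-$. They do not depend on $v_1$, and $Z^-\le Z$.

**Lemma 7.** $\|\psi_1-S\psi_1\|_\rho\le\|\psi_1-S^-\psi_1\|_\rho$.

*Proof.* In the ridge problem with target $\psi_1$, fix $a=1-u_1/\sqrt s$ and minimize over the other coordinates. The residual is $a(\psi_1-S^-\psi_1)$, and the objective is $a^2m+\lambda s(1-a)^2$ for some $m\ge0$. The optimal $a$ lies in $(0,1]$. ∎

### 4.4 Completing the proof of Theorem 1

Let $h=h_u=Sr_g$. Use (5) and $\|h\|_\rho^2\le2\|h\|_n^2+\tau\|u\|^2$ to obtain
$$
\begin{aligned}
\|r_g-h\|_\rho^2&\le\|r_g\|_\rho^2+2u^T(P_n-P)[r_g\phi]-2\lambda\|u\|^2+\tau\|u\|^2\\
&\le\|r_g\|_\rho^2+\frac{\|(P_n-P)[r_g\phi]\|^2}{2\lambda}+\frac{\tau\|r_g\|_n^2}{4\lambda}.
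\end{aligned}
$$
By Lemma 1, $G/R\le1+U_1/(2\lambda)+U_2/(4\lambda)$, where
$$
U_1=\sup_gs\,\mathbb E_{\mathcal V_s}\|(P_n-P)[r_g\phi]\|^2,\qquad U_2=\sup_gs\,\mathbb E_{\mathcal V_s}\big[\tau\|r_g\|_n^2\big].
$$
The suprema are over unit vectors $g\in W_n$. Neither depends on $\lambda$ or $y$.

**Analysis of $U_1$.** Define $T_x:W\to L^2(\mathcal V_s;\mathbb R^s)$ by $T_xg=\sqrt s\,r_g(x)\phi(x)$. Then $\|T_x\|\le1$. By Jensen's inequality,
$$
U_1\le\mathbb E_{\mathcal X_n'}U_1',\qquad U_1'=\Big\|\frac1n\sum_i(T_{x_i}-T_{x_i'})\Big\|^2 .
$$
The ranges of the $n$ differences span a space of dimension at most $2n^2$. Applying (3) to the exchanges gives $\mathbb P\{nU_1'/8>t\}\le4n^2e^{-t}$. Integration and Jensen's inequality give $\mathbb E(nU_1/8-t)_+\le4n^2e^{-t}$. Take $t=\log(8n^2/\delta)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$
U_1\le\frac8n(t+1)\le\frac8n\log\frac{26n^2}\delta .
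$$

**Analysis of $U_2$.** The weight $s\|r_g\|_n^2$ has mean at most 1 over $\mathcal V_s$. For an orthonormal basis $(g_k)$ of $W$, it is bounded by
$$
w=s\sum_k(P_n+P_n')[r_{g_k}^2].
$$
The function $w$ is unchanged by the exchanges, and $\mathbb E_{\mathcal V_s}w\le4n$. Apply Jensen's inequality with the weight $s\|r_g\|_n^2$, placing any missing mass at $\tau=0$. This gives
$$
e^{2nU_2/9}\le1+\mathbb E_{\mathcal X_n'}\mathbb E_{\mathcal V_s}\big[we^{2n\tau'/9}\big].
$$
By Lemma 2, the right side has mean at most $1+4n(n+2)\le13n^2$. Hence $U_2\le\frac9{2n}\log(26n^2/\delta)$ with probability at least $1-\delta/2$.

The theorem follows because $\frac{41}8\log(26n^2/\delta)\le11\log(5n/\delta)$. ∎

### 4.5 Completing the proof of Theorem 2

Fix a large $M\ge1$ and a small $\eta>0$.

**Fixing the training sample.** Eventually, each of the following events has probability at least $1-\delta/3$ over $\mathcal X_n$:

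1. The conclusion of Lemma 6 holds.
2. We have $\mathbb E_{\mathcal V_s}e^{2n\tau/9}\le9e^L$.
3. For each of $\phi$ and $\phi^-$, the conclusion of Lemma 5 fails with probability $o(1)$ over $\mathcal V_s$.

The last two claims follow from Lemmas 2 and 5 by Fubini's theorem and Markov's inequality. Fix a sample in all three events. All expectations below are over $\mathcal V_s$.

The second event gives $\mathbb P\{n\tau/L>t\}\le9e^{-Lt/45}$ for $t\ge5$. Hence $\mathbb P\{Z>14\}=o(1)$ and $\mathbb EZ^4\le14^4+o(1)$. Let $\mathcal G$ be the event that $Z\le14$ and that the conclusion of Lemma 5 holds for $\phi$. Then $\mathbb E[Z^21_{\mathcal G^c}]=o(1)$.

**Truncation.** Fix $\lambda$ and a unit vector $g\in W_n$. Put $g_1=g\,1\{g^2\le Ms\}$ and $g_2=g-g_1$. Let $N$ be the number of indices $j$ with $g_2(v_j)\ne0$. Each index has this property with probability at most $1/(Ms)$. Write
$$
r_2=\frac1s\sum_jg_2(v_j)\psi_j,\qquad r_1=r_g-r_2 .
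$$
For every $x$,
$$
s\,\mathbb Er_1(x)^2\le\|g_1\|^2+\frac1M,\qquad s^2\,\mathbb Er_1(x)^4\le64M,\qquad s\,\mathbb E[r_1(x)^21_{N\ge1}]\le\frac5M . \tag{10}
$$
To see this, note that $|\mathbb Er_1(x)|\le\mathbb E|g_2|\le(Ms)^{-1/2}$. The centered part of $r_1(x)$ is an average of $s$ independent variables with variance at most $\|g_1\|^2$ and absolute value at most $2\sqrt{Ms}$. Its fourth moment is at most $(3+4M)/s^2$. This gives the first two bounds.

Conditionally on $g_2(v_j)\ne0$, the variance of $r_1(x)$ is at most $1/s$, and its mean is at most $1/s+(Ms)^{-1/2}\le2/\sqrt s$ in absolute value. Summing over $j$ gives the third bound.

By (10) and Cauchy–Schwarz,
$$
s\,\mathbb E\big[Z1_{\mathcal G^c}(\|r_1\|_\rho^2+\|r_1\|_n^2)\big]=o(1). \tag{11}
$$

For a random function $r$, define the seminorm $\mathcal N$ by $\mathcal N(r)^2=s\,\mathbb E\|r-Sr\|_\rho^2/\Gamma(\beta)$. By Lemma 1, $\mathcal N(r_g)^2=G/(\Gamma(\beta)R)$. We bound the four terms in
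$$
r_g=r_11_{N=0}+r_21_{N=1}+r_11_{N\ge1}+r_21_{N\ge2}.
$$

**The two main terms.** On $\{N=0\}$ we have $r_1=r_g$. Use (8), (10) and Lemma 6 on $\mathcal G$, and use (9) and (11) on its complement. This gives
$$
\mathcal N(r_11_{N=0})^2\le\|g_1\|^2+1/M+\eta(2+8\sqrt M)+o(1).
$$
By the symmetry of the features and Lemma 7,
$$
\mathcal N(r_21_{N=1})^2\le\frac{\mathbb E\big[g_2(v_1)^2\|\psi_1-S^-\psi_1\|_\rho^2\big]}{\Gamma(\beta)}\le(1+2\eta)\|g_2\|^2+o(1).
$$
The last step uses $|\psi_1|\le1$, Lemma 6, and (8) for $\phi^-$. The event on which Lemma 5 fails for $\phi^-$ contributes $o(1)$ by (9), since neither this event nor $Z^-$ depends on $v_1$.

**The two remainders.** By (9), (10) and (11),
$$
\mathcal N(r_11_{N\ge1})^2\le140/M+o(1).
$$
Let $N^-$ count the indices $j\ge2$ with $g_2(v_j)\neq0$. Then $\mathbb E(N^-)^2\le2/M$. When $g_2(v_1)\ne0$ we have $N1_{N\ge2}\le2N^-$. Apply Cauchy–Schwarz to the $N$ nonzero summands of $r_2$, and then use Lemma 7 and (9):
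$$
\mathcal N(r_21_{N\ge2})^2\le4\|g_2\|^2\,\mathbb E[N^-Z^-]\le56\sqrt{2/M}+o(1).
$$

**Completing the proof.** The two main terms are supported on disjoint events, and $\|g_1\|^2+\|g_2\|^2=1$. Therefore
$$
\mathcal N(r_g)\le\Big(1+\frac1M+\eta(4+8\sqrt M)\Big)^{1/2}+\Big(\frac{140}M\Big)^{1/2}+\Big(56\sqrt{2/M}\Big)^{1/2}+o(1),
$$
uniformly in $g$ and $\lambda$. Taking $M$ large and then $\eta$ small proves the theorem. ∎

## 5 Analysis of Lower Bound

We prove Theorem 3, again with $b=1$. Its upper estimates follow from Theorem 2.

The construction contains many rare inputs, one of which is undersampled. Ridge regression then fits the Monte Carlo error by a function that is large at that input. Similar rare inputs appear in the coupon-collector example for the matrix Chernoff inequality (Tropp, 2015) and in the lower bounds of Vaškevičius and Zhivotovskiy (2023).

**The construction.** Let $d$ be a power of 4. There are $d\times d$ Hadamard matrices $U,U'$ such that every entry of $U^TU'$ is $\pm\sqrt d$. For $d=4$, take the Sylvester matrix and $\mathbf 1\mathbf 1^T-2I$. In general, take their tensor powers.

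Fix integers $J,m\ge1$ and a number $\gamma\in(0,1]$. Let $\chi=(\chi_1,\dots,\chi_J)$ have independent $\pm1$ entries with mean $\gamma$, and put $\bar\chi=J^{-1}\sum_l\chi_l$. Write $\|\cdot\|_\chi$ for the $L^2$ norm under the law of $\chi$.

There are three kinds of input:

- a *rare point* $z_k$ of probability $t/n$, for each $k\le d$;
- an *anchor* $a_k$ of probability $L/n$, for each $k\le d$;
- with the remaining probability, a *bulk point* $(i,\chi)$, where $i$ is uniform on $\{1,\dots,d\}$ and independent of $\chi$.

There are $dJ$ *special* feature types $(k,l)$, each of probability $m/(Js)$. The remaining probability is shared equally by $d$ *common* types $j$. Their values are as follows.

| Type | at $z_{k'}$ | at $a_{k'}$ | at $(i,\chi)$ |
|---|---|---|---|
| common $j$ | $U'_{k'j}$ | $0$ | $\theta\bar\chi\,(U^TU')_{ij}$ |
| special $(k,l)$ | $0$ | $\iota\,1_{k'=k}$ | $U_{ki}\chi_l$ |

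Assumption 1 holds if $\theta^2d\le1$ and $0<\iota\le1$.

Suppose that $a_k$ occurs in the training sample. Let $\alpha$ equal $1/\iota$ at one such index and zero elsewhere, and put $y=(K+n\lambda I)\alpha$. The function $g$ of Lemma 1 is then the indicator of the types $(k,\cdot)$, so $R=m/s^2$.

For this $g$, the quantity $\mathbb E\|r_g-Sr_g\|_\rho^2$ is continuous in $\iota\in[0,1]$, and there are only finitely many samples. We may therefore compute at $\iota=0$ and then take $\iota$ sufficiently small.

Let $M_{kl}$ be the number of sampled features of type $(k,l)$. The function $sr_g$ vanishes off the bulk. On the bulk it equals $U_{ki}\zeta$, where
$$
\zeta=\sum_lM_{kl}\chi_l-m\bar\chi .
$$
By Lemma 1,
$$
\frac GR=\frac1m\,\mathbb E_{\mathcal V_s}\|(I-S)(sr_g)\|_\rho^2 . \tag{12}
$$
As $s\to\infty$, the counts $(M_{kl})_{l\le J}$ converge in law to independent Poisson variables of mean $m/J$.

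Let $\Delta$ be the squared distance, in $\|\cdot\|_\chi$, from $\bar\chi$ to the span of the $\chi_l$ with $M_{kl}>0$. As $J\to\infty$, the number $p$ of such indices tends in law to a Poisson variable of mean $m$. Also $\|\bar\chi-\gamma\|_\chi\to0$, and the Gram matrix of the $\chi_l$ is $(1-\gamma^2)I+\gamma^2\mathbf 1\mathbf 1^T$. Hence, for fixed $p$,
$$
\Delta\to\frac{\gamma^2(1-\gamma^2)}{1-\gamma^2+p\gamma^2}.
$$
With $\gamma=m^{-1/4}$, it follows that
$$
m\Delta\to1\ \text{ in probability, as }s\to\infty,\text{ then }J\to\infty,\text{ then }m\to\infty . \tag{13}
$$

**Proof of (a).** Take $d=1$ and $t=\theta=0$. The anchor is sampled with probability at least $1-e^{-L}>\delta$. On the bulk, every fitted function lies in the span of the sampled $\chi_l$. So (12) is at least $(1-o(1))\,\mathbb E[m\Delta]$, and (13) proves (a).

**Parameters for (b) and (c).** By passing to subsequences, we may assume that $\beta$ converges in $[0,\infty]$. If the limit is at most $\beta_*$, then $\Gamma(\beta)\to1$ and (a) suffices. Assume that the limit exceeds $\beta_*$, and write $q=q(\beta)$ and $\Gamma=\Gamma(\beta)$.

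Fix $\eta\in(0,1/2)$. Let $d$ be the largest power of 4 not exceeding $\max\{1,\min\{n,s\}/L^2\}$. Put
$$
t=\frac{(1-\eta)L}{1-e^{-\beta}-\beta e^{-\beta}},\qquad
\nu_*=\lambda+\frac{te^{-\beta}}n,\qquad \mu=1-\frac2q,\qquad \theta^2=m\mu\nu_* .
$$
Substituting $n\lambda=L/\beta$ gives
$$
t=O(L),\qquad \nu_*=O(\lambda),\qquad \frac t{n\nu_*}\ge(1-\eta)q>1 . \tag{14}
$$
Moreover $dL/n\to0$, $d\log(2d)=o(\min\{n,s\})$, and $\log(d/\delta)=L-o(L)$. Thus $\theta^2d\to0$, and both the bulk and the common types have total probability $1-o(1)$.

**An undersampled point.** Let $N_k$ count the occurrences of $z_k$ in the sample. Stirling's formula and $t^2/n=o(L)$ give
$$
\mathbb P\{N_k=\lfloor te^{-\beta}\rfloor\}\ge\exp\big(-t(1-e^{-\beta}-\beta e^{-\beta})-o(L)\big)=e^{-(1-\eta)L-o(L)} .
$$
By (4), some $k$ has $N_k\le te^{-\beta}$ with probability at least $1-\exp(-\delta e^{\eta L-o(L)})$. Since $\delta\le1/2$, this is eventually at least $3\delta/2$. Fix the first such $k$.

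The scalar Chernoff bound gives $\sum_{k'}N_{k'}\le2dt+2L=o(n)$, except with probability $e^{-2L}=o(\delta)$. Condition on such counts. The remaining inputs are i.i.d. from the anchors and the bulk. With conditional probability $1-o(1)$, the anchor $a_k$ is sampled, and every bulk atom has empirical frequency $1+o(1)$ times its probability, uniformly over the atoms.

All these properties therefore hold together with probability greater than $\delta$. Fix a sample that has them.

**Separating the blocks.** With probability $1-o(1)$ over $\mathcal V_s$, every common type occurs $(1+o(1))s/d$ times. On this event, describe a fitted function by its values $w_{k'}$ at the rare points and by the total coefficients $c_{k'l}$ of the special types. On the bulk it equals
$$
\sum_{k'}U_{k'i}\Big(\theta w_{k'}\bar\chi+\sum_lc_{k'l}\chi_l\Big).
$$
Here and below, sums over $l$ run over sampled types only.

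Giving total coefficient $c$ to a type that occurs $M$ times costs at least $sc^2/M$ in $\|u\|^2$, and this cost is attained. By the orthogonality of $U$ and $U'$, the ridge objective for the target $sr_g$ is, uniformly in $(w,c)$, equal to $1+o(1)$ times
$$
Q=\sum_{k'}\Big[\Big\|\zeta1_{k'=k}-\theta w_{k'}\bar\chi-\sum_lc_{k'l}\chi_l\Big\|_\chi^2+\Big(\lambda+\frac{N_{k'}}n\Big)w_{k'}^2+s\lambda\sum_l\frac{c_{k'l}^2}{M_{k'l}}\Big].
$$
Similarly, the squared norm in (12) is at least $1-o(1)$ times
$$
\mathcal E=\Big\|\zeta-\theta w_k\bar\chi-\sum_lc_{kl}\chi_l\Big\|_\chi^2+\frac tnw_k^2 .
$$
Put $\nu=\lambda+N_k/n\in[\lambda,\nu_*]$. The true ridge solution satisfies $Q-\min Q=o(1)\|\zeta\|_\chi^2$. Since $Q$ is quadratic and $t/(n\nu)=O(\Gamma)$, the values of $\sqrt{\mathcal E}$ at the true solution and at the minimizer of $Q$ differ by $o(\sqrt\Gamma)\|\zeta\|_\chi$.

For each fixed value of $(M_{kl})_l$, we may thus evaluate $\mathcal E$ at the minimizer of block $k$ of $Q$, with error $o(\Gamma)$. Fatou's lemma then lets us average over the limiting Poisson counts.

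**A scalar calculation.** Each case below reduces to minimizing $\Delta(a-\theta w)^2+\nu w^2$ over $w$, for some number $a$. At the minimizer,
$$
\mathcal E=a^2\Delta\,\frac{\nu^2+(t/n)\theta^2\Delta}{(\nu+\theta^2\Delta)^2}.
$$
This expression is nonincreasing in $\nu\in(0,t/n]$. By (14) and the identity $(1+q\mu)/(1+\mu)^2=\Gamma$,
$$
\mathcal E\ge(1-\eta)\,a^2\Delta\,\frac{1+q\mu m\Delta}{(1+\mu m\Delta)^2}\ge(1-\eta)\,\Gamma\,a^2\Delta\min\{m\Delta,(m\Delta)^{-2}\}. \tag{15}
$$

**Proof of (c).** Take $J=m=\gamma=1$, so that $\chi_1=1$. With limiting probability $1/e$ we have $M_{k1}=0$. The block problem is then the scalar problem with $a=-1$ and $\Delta=1$. By (12) and (15), $\liminf G/(\Gamma R)\ge(1-\eta)/e$.

**Proof of (b).** In the variables $(\theta w_k,c_{kl})$, the penalty coefficient $\nu/\theta^2$ stays in a compact subset of $(0,\infty)$, and $t/(n\theta^2)=O(\Gamma)$. The $\chi_l$ are linearly independent in both cases below. Replacing $s\lambda$ by its limit therefore changes the block minimizer by $o(1)$ and changes $\mathcal E$ by $o(\Gamma)$.

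If $s\lambda\to\infty$, take $J=m=\gamma=1$. In the limit $c_{k1}=0$, and we obtain the scalar problem with $a=M_{k1}-1$ and with $\Delta$ replaced by 1. A Poisson variable of mean 1 has variance 1. Hence $\liminf G/(\Gamma R)\ge1-\eta$.

If $s\lambda\to0$, take $m\ge2$ and $\gamma=m^{-1/4}$. In the limit the $c_{kl}$ are unpenalized, so the sampled $\chi_l$ are projected out. Modulo their span, $\zeta=-m\bar\chi$. We obtain the scalar problem with $a=-m$. By (12) and (15),
$$
\liminf\frac G{\Gamma R}\ge(1-\eta)\,\mathbb E\min\{(m\Delta)^2,(m\Delta)^{-1}\},
$$
where the expectation is over the Poisson counts. By (13), it tends to 1 as $J\to\infty$ and then $m\to\infty$.

These estimates hold uniformly on a set of training samples of probability greater than $\delta$, so they bound $C^\star$ from below. Letting $\eta\to0$ proves (b) and (c). ∎

## 6 Conclusions

With bounded features and no other assumption, the out-of-sample gap between RFM-KRR and KRR is at most $(1+o(1))\Gamma(\beta)R$ for every $\lambda>0$. The factor is 1 for $\lambda\ge bL/(\beta_*n)$ and behaves like $bL/(4n\lambda)$ for very small $\lambda$. It is asymptotically exact outside the window $s\lambda\asymp b$, where our bounds differ by at most a factor $e$. Two questions remain open: the exact constant in that window, and whether the logarithm in the threshold can be reduced when the pairs $(x_i,y_i)$ are i.i.d.
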